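\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\pb}{\bar{p}}
\newcommand{\sh}{\hat{\sigma}}
\newcommand{\bA}{\bm{A}}
\newcommand{\Ab}{\bar{\bm{A}}}
\newcommand{\Wb}{\bar{\bm{W}}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}

\begin{document}

\title{Estimation Error with Fake Features:\\ A Short Proof by Symmetry}
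\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear estimation with a model that omits some of the
features generating the data and includes fake features unrelated to
the data. Hellkvist, \"Oz\c{c}elikkale and Ahl\'en found the exact
expected error in the true unknowns by expanding it in fourth moments
of a random orthogonal matrix. We give a short, self-contained proof of
their theorem. Every fake coordinate is orthogonal to the true
parameter vector, so by rotational symmetry a single constant describes
how much signal leaks into each of them. We read this constant off
Lagrange's identity, without computing any integral. The only integral
in the whole proof is the mean of a reciprocal chi-squared variable,
which enters through the noise. The same argument proves the two
companion theorems, on a non-zero assumed noise level and on the error
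in the fake coordinates.
\end{abstract}

\section{Introduction}

In this paper, we revisit the error of a linear estimator that is built
on the wrong set of features. The observations follow
$\by\approx\bA_S\bx_S+\bA_C\bx_C$, whereas the estimator assumes
$\by\approx\bA_S\bx_S+\bA_F\bx_F$. Thus $\bA_C$ is missing from the
model and $\bA_F$ is fake. For Gaussian features, Hellkvist,
\"Oz\c{c}elikkale and Ahl\'en \cite[Thm.~1]{HOA} determined the expected
mean squared error (MSE) in the true unknowns $\bx_S$ and $\bx_C$. Their
formula shows that adding fake features can lower this error.

Exact expressions for the error in the output were known earlier, from
\cite{BF} for underparameterized models and from \cite{BHX} for
overparameterized ones. The interplay of fake features and ridge
regularization is studied further in \cite{HOA2}. The error in the true
unknowns is more delicate than the output error, since one must find how
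the total divides between the true and the fake coordinates. In
\cite{HOA} this is done with a singular value decomposition and
entrywise expansions, using the fourth moments of Haar distributed
matrices \cite{Meckes} and the mean of the pseudoinverse of a Wishart
matrix \cite{CF}.

Closely related moments have been studied in other settings. The
symmetry of a randomly projected vector about the original vector is
recorded in \cite{QH}, and its second moment matrix is obtained from the
beta distribution in \cite[Prop.~1]{AKS}. Moments of general invariant
matrices are treated by Weingarten calculus in \cite{CMS}. The form of
their second moments is classical, see for instance \cite{Tyler}, and
the device of relating second moments of an isotropic tensor by turning
the axes through $45^\circ$ goes back at least to \cite{Taylor}.

Our aim is to prove the results of \cite{HOA}, at full strength, with as
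little machinery as possible. The theorems are theirs, and our
contribution lies in the proof:
\begin{itemize}
\item We reduce the division of the signal error to one constant, and
determine it in one step by combining the $45^\circ$ rotation with
Lagrange's identity. Neither Haar moments nor the beta distribution are
needed.
\item We obtain all three theorems of \cite{HOA}, in both parameter
regimes, by substituting into a single pair of formulas.
\end{itemize}
No result from the works cited above is assumed in our proofs.

Section~\ref{sec:problem} sets up the problem.
Section~\ref{sec:main} states the main theorem and explains the idea.
Sections~\ref{sec:ridge} and~\ref{sec:fake} state the companion
theorems. Section~\ref{sec:disc} compares the argument with earlier
ones, and Section~\ref{sec:concl} sums up. Complete proofs are collected
in the Appendix.

\textbf{Notation:} We write $\bA\T$ for the transpose, $\bA^+$ for the
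Moore--Penrose pseudoinverse, $\bI_m$ for the identity of size $m$,
$\be_i$ for the $i$th coordinate vector, and $\bK_{\bx}$ for the
covariance matrix of $\bx$. The entries of $\bM$ are $m_{ij}$. A
standard Gaussian matrix has independent $\mathcal{N}(0,1)$ entries.

\section{Problem Statement}\label{sec:problem}

\subsection{The System and the Assumed Model}

Following \cite{HOA}, let $n\geq1$ observations be given by
\begin{equation}
\by=\bA_S\bx_S+\bA_C\bx_C+\bv .
\end{equation}
The included, missing and fake features $\bA_S$, $\bA_C$, $\bA_F$ are
independent standard Gaussian matrices with $n$ rows and $p_S$, $p_C$,
$p_F$ columns. The estimator has access to $\by$ and to
\[
\Ab=[\bA_S,\bA_F]\in\R^{n\times\pb},\qquad \pb=p_S+p_F\geq1 .
\]
The unknowns $\bx=[\bx_S\T,\bx_C\T]\T$ and the noise $\bv$ have zero
mean and finite second moments. They are uncorrelated with each other,
and $\bK_{\bv}=\sigma_v^2\bI_n$. They need not be Gaussian, and
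$\bK_{\bx}$ is arbitrary. As in the definition of the expected MSE in
\cite{HOA}, the law of $(\bx,\bv)$ does not depend on the features. We
abbreviate
\begin{equation}
\rho_S=\tr(\bK_{\bx_S}),\quad \rho_C=\tr(\bK_{\bx_C}),\quad
\tau=\rho_C+\sigma_v^2 .
\end{equation}

\subsection{The Estimator and the Expected MSE}

The model assumes covariance $\bI_{\pb}$ for its unknowns and
$\sh^2\bI_n$ for its noise, where $\sh\geq0$. The resulting linear
minimum MSE estimate is
\begin{equation}\label{eq:W}
\begin{bmatrix}\hat{\bx}_S\\ \hat{\bx}_F\end{bmatrix}=\Wb\by,
\qquad \Wb=\Ab\T(\Ab\Ab\T+\sh^2\bI_n)^+ .
\end{equation}
The missing unknowns are estimated by zero, and the true coefficients of
the fake features are zero. Averaging over the unknowns, the noise and
the features, put
\[
\varepsilon_S=\E\|\bx_S-\hat{\bx}_S\|^2,\qquad
\varepsilon_F=\E\|\hat{\bx}_F\|^2 .
\]
The \emph{expected MSE} in the true unknowns is
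\begin{equation}\label{eq:eps}
\varepsilon=\varepsilon_S+\rho_C .
\end{equation}

The part of the signal that the estimator fails to recover is described
by the symmetric matrix
\begin{equation}\label{eq:M}
\bM=\bI_{\pb}-\Wb\Ab .
\end{equation}
If $\sh=0$, then $\Wb=\Ab^+$, and $\bM$ is the orthogonal projection
onto the null space of $\Ab$. If $\sh>0$, then
\begin{equation}\label{eq:ridge}
\begin{aligned}
\Wb&=(\Ab\T\Ab+\sh^2\bI_{\pb})^{-1}\Ab\T,\\
\bM&=\sh^2(\Ab\T\Ab+\sh^2\bI_{\pb})^{-1}.
\end{aligned}
\end{equation}
In both cases the eigenvalues of $\bM$ lie in $[0,1]$.

\section{Expected MSE with Fake Features}\label{sec:main}

We begin with the main theorem, in which the model assumes that there is
no noise.

\begin{theorem}[{\cite[Thm.~1]{HOA}}]\label{thm:main}
Let $\sh=0$. For $n>\pb+1$,
\begin{equation}\label{eq:under}
\varepsilon=\frac{p_S}{n-\pb-1}\,\tau+\rho_C .
\end{equation}
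For $\pb>n+1$,
\begin{equation}\label{eq:over}
\begin{split}
\varepsilon={}&\frac{np_S}{\pb(\pb-n-1)}\,\tau+\rho_C\\
&+\Big(1-\frac{n}{\pb}
-\frac{p_F\,n(\pb-n)}{(\pb-1)\pb(\pb+2)}\Big)\rho_S .
\end{split}
\end{equation}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:main}.

The terms of \eqref{eq:over} arise as follows:
\begin{enumerate}
\item The missing features and $\bv$ together act as white noise of
variance $\tau$. The error it causes is shared equally by the $\pb$
coordinates.
\item The signal causes a total error of $(1-n/\pb)\rho_S$. Each fake
coordinate takes the amount $\gamma\rho_S$ of it, where
$\gamma=\E[m_{12}^2]$. The rest falls on $\bx_S$.
\item The number $\pb\tr(\bM^2)-(\tr\bM)^2$ equals $n(\pb-n)$. It is
also a sum of squares, each of which has a known multiple of $\gamma$ as
its mean. These multiples add up to $(\pb-1)\pb(\pb+2)$.
\end{enumerate}

\section{Expected MSE with a Non-zero Assumed Noise Level}
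\label{sec:ridge}

The reasoning above uses that $\bM$ is a projection only to evaluate two
traces. It therefore covers $\sh>0$ as well.

\begin{theorem}[{\cite[Thm.~2]{HOA}}]\label{thm:ridge}
Let $\sh>0$ and $\pb>1$. Let $\lambda_1,\dots,\lambda_{\pb}$ be the
eigenvalues of $\Ab\T\Ab$, and put $d_i=\sh^2/(\lambda_i+\sh^2)$. Then
\begin{equation}
\varepsilon=\frac{p_S}{\pb}\,\bar\mu_1\tau+\bar\mu_2\rho_S+\rho_C,
\end{equation}
where $\bar\mu_1=\E\sum_i\lambda_i/(\lambda_i+\sh^2)^2$ and
\begin{equation}
\bar\mu_2=\frac{(p_S+2)\E\sum_i d_i^2
+\frac{2p_F}{\pb-1}\E\sum_{i<j}d_id_j}{\pb(\pb+2)} .
\end{equation}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:ridge}.

\section{Expected MSE in the Fake Coordinates}\label{sec:fake}

The error that is diverted from $\bx_S$ shows up in $\hat{\bx}_F$.

\begin{theorem}[{\cite[Thm.~3]{HOA}}]\label{thm:fake}
Let $\sh=0$. For $n>\pb+1$, we have
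$\varepsilon_F=p_F\tau/(n-\pb-1)$. For $\pb>n+1$,
\begin{equation}
\varepsilon_F=\frac{np_F}{\pb(\pb-n-1)}\,\tau
+\frac{p_F\,n(\pb-n)}{(\pb-1)\pb(\pb+2)}\,\rho_S .
\end{equation}
\end{theorem}

\noindent This is proved together with Theorem~\ref{thm:main} in
Appendix~\ref{app:main}.

\begin{remark}
The expected squared error in predicting a fresh observation is
$\varepsilon+\varepsilon_F+\sigma_v^2$. The constant $\gamma$ cancels in
this sum, which explains why it does not appear in \cite{BHX}.
\end{remark}

\section{Discussions}\label{sec:disc}

The simplification concerns the signal term. In \cite{HOA}, this term is
written in the singular vectors of $\Ab$, which are Haar distributed and
independent of the singular values. Three fourth moments and a vanishing
rule are taken from a general integration formula
\cite[Lemma~2.22]{Meckes}, and a matrix is then averaged entry by entry,
separately for each of the three theorems. Here, the identity
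\eqref{eq:lagrange} replaces these calculations.

The shortest other route to Theorem~\ref{thm:main} that we know of is to
combine the argument of \cite{BHX} with the projection formula of
\cite[Prop.~1]{AKS}. Written out in full, it needs the symmetry that we
use and, in addition, the beta law of the squared length of a projected
unit vector and two moments of that law. It is also specific to
projections, so it does not give Theorem~\ref{thm:ridge}. A further
route is to establish the general form of the second moments of an
invariant matrix \cite{Tyler} and solve for its two constants. The
relation $\E[(m_{11}-m_{22})^2]=4\E[m_{12}^2]$ that we use is part of
that classical description. Identity \eqref{eq:lagrange} shows that this
relation alone suffices, so there is no general form to establish and no
system to solve.

Our treatment of the noise is standard. Merging the missing features
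with the noise and reducing to a reciprocal chi-squared variable are
both done in \cite{BHX}. The geometric step in Lemma~\ref{lem:inv} is
the negative second moment identity, see \cite{TV}. We include its proof
for completeness.

\section{Conclusions}\label{sec:concl}

We have derived the three error formulas of \cite{HOA} from rotational
symmetry, one algebraic identity and one scalar integral. The proof
gives the fake-feature term in \eqref{eq:over} a direct meaning: it is
the number of fake coordinates times the signal power that leaks into
any one direction orthogonal to the signal. Beyond its rank and its
rotational invariance, the Gaussian law of $\Ab$ is used only to
evaluate the noise term.

\appendix

\subsection{Preliminaries}

We state three lemmas here and prove them after the theorems. The first
is the key step.

\begin{lemma}\label{lem:key}
Let $\bM$ be a bounded random symmetric $\pb\times\pb$ matrix such that
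$\bQ\T\bM\bQ$ has the same law as $\bM$ for every fixed orthogonal
$\bQ$. Then, for fixed vectors $\ba,\bb\in\R^{\pb}$,
\begin{align}
\E\|\bM\bb\|^2&=\beta\|\bb\|^2,\label{eq:total}\\
\E[(\ba\T\bM\bb)^2]&=\gamma\|\ba\|^2\|\bb\|^2
\quad\text{if }\ba\perp\bb,\label{eq:leak}
\end{align}
where
\begin{equation}\label{eq:constants}
\beta=\frac{\E\tr(\bM^2)}{\pb},\quad
\gamma=\frac{\E[\pb\tr(\bM^2)-(\tr\bM)^2]}{(\pb-1)\pb(\pb+2)} .
\end{equation}
For $\pb=1$ we set $\gamma=0$.
\end{lemma}

\begin{lemma}\label{lem:split}
Let $\sh\geq0$, and suppose that $\nu=\E\tr(\Wb\Wb\T)$ is finite. With
$\beta,\gamma$ given by \eqref{eq:constants} for the matrix
\eqref{eq:M},
\begin{equation}\label{eq:split}
\begin{aligned}
\varepsilon_S&=\frac{p_S}{\pb}\,\nu\tau+(\beta-p_F\gamma)\rho_S,\\
\varepsilon_F&=\frac{p_F}{\pb}\,\nu\tau+p_F\gamma\rho_S .
\end{aligned}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:inv}
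If $\bG\in\R^{N\times m}$ is standard Gaussian and $N>m+1$, then the sum
of the squared entries of $\bG^+$ has mean $m/(N-m-1)$.
\end{lemma}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:fake}}
\label{app:main}

The matrix $\Ab$ has full rank almost surely. If $n>\pb+1$, then
$\bM=\bm{0}$, so $\beta=\gamma=0$. Lemma~\ref{lem:inv} with $\bG=\Ab$
gives $\nu=\pb/(n-\pb-1)$.

If $\pb>n+1$, then $\bM$ is a projection of rank $\pb-n$. Hence
$\tr\bM=\tr(\bM^2)=\pb-n$, and
\[
\beta=1-\frac{n}{\pb},\qquad
\gamma=\frac{n(\pb-n)}{(\pb-1)\pb(\pb+2)} .
\]
Lemma~\ref{lem:inv} with $\bG=\Ab\T$ gives $\nu=n/(\pb-n-1)$.

In each case, substituting into \eqref{eq:split} and \eqref{eq:eps}
gives the stated formulas.\qed

\subsection{Proof of Theorem~\ref{thm:ridge}}\label{app:ridge}

By \eqref{eq:ridge}, we have $\nu=\bar\mu_1\leq\pb/(4\sh^2)$, and the
eigenvalues of $\bM$ are the $d_i$. Put $s=\E\sum_id_i^2$ and
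$t=\E\sum_{i<j}d_id_j$. Then $\E\tr(\bM^2)=s$ and
$\E[(\tr\bM)^2]=s+2t$, so
\[
\beta-p_F\gamma
=\frac{s}{\pb}-p_F\frac{(\pb-1)s-2t}{(\pb-1)\pb(\pb+2)}
=\bar\mu_2,
\]
since $\pb+2-p_F=p_S+2$. Now apply \eqref{eq:split} and
\eqref{eq:eps}.\qed

\subsection{Proof of Lemma~\ref{lem:key}}

Every unit vector has the form $\bQ\be_1$ with $\bQ$ orthogonal. Thus
\eqref{eq:total} holds for some constant $\beta$, and summing over
$\bb=\be_1,\dots,\be_{\pb}$ gives its value.

For $\pb=1$, \eqref{eq:leak} is trivial. For $\pb>1$, every orthonormal
pair has the form $(\bQ\be_1,\bQ\be_2)$, so \eqref{eq:leak} holds for
some constant $\gamma$. In particular, for $i\neq j$,
\[
m_{ij}=\be_i\T\bM\be_j,\quad
m_{ii}-m_{jj}=(\be_i+\be_j)\T\bM(\be_i-\be_j)
\]
have mean squares $\gamma$ and $4\gamma$, respectively. Lagrange's
identity
$\pb\sum_im_{ii}^2-(\sum_im_{ii})^2=\sum_{i<j}(m_{ii}-m_{jj})^2$ gives
\begin{multline}\label{eq:lagrange}
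\pb\tr(\bM^2)-(\tr\bM)^2\\
=\sum_{i<j}\big[(m_{ii}-m_{jj})^2+2\pb\,m_{ij}^2\big].
\end{multline}
The mean of the right side is
$\binom{\pb}{2}(4+2\pb)\gamma=(\pb-1)\pb(\pb+2)\gamma$.\qed

\subsection{Proof of Lemma~\ref{lem:split}}

Put $\bz=[\bx_S\T,\bm{0}\T]\T\in\R^{\pb}$ and $\bw=\bA_C\bx_C+\bv$. Then
$\by=\Ab\bz+\bw$, and the error vector is
\[
\bz-\Wb\by=\bM\bz-\Wb\bw .
\]
The pair $(\bz,\bw)$ is independent of $\Ab$. Since $\bA_C$ is standard
Gaussian and independent of $(\bx,\bv)$, and $\E[\bv\bx\T]=\bm{0}$, we
have $\E[\bw\bz\T]=\bm{0}$ and $\E[\bw\bw\T]=\tau\bI_n$. Averaging first
with $\Ab$ fixed, we find that entry $i$ of the error vector has mean
square
\begin{equation}\label{eq:entry}
\E[(\be_i\T\bM\bz)^2]+\tau\E\|\Wb\T\be_i\|^2 .
\end{equation}

For a fixed orthogonal $\bQ$, replacing $\Ab$ by $\Ab\bQ$ preserves its
law. By \eqref{eq:W} and \eqref{eq:M}, it turns $\Wb$ into $\bQ\T\Wb$
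and $\bM$ into $\bQ\T\bM\bQ$. Hence all rows of $\Wb$ have the same law,
and the second term of \eqref{eq:entry} is $\nu\tau/\pb$. Moreover,
Lemma~\ref{lem:key} applies conditionally on $\bz$. By \eqref{eq:total},
the first terms of \eqref{eq:entry} sum to $\beta\rho_S$ over all $i$.
For each of the $p_F$ indices $i>p_S$ we have $\be_i\perp\bz$, so by
\eqref{eq:leak} the first term is $\gamma\rho_S$. This leaves
$(\beta-p_F\gamma)\rho_S$ for the indices $i\leq p_S$, which proves
\eqref{eq:split}.\qed

\subsection{Proof of Lemma~\ref{lem:inv}}

The columns $\bg_1,\dots,\bg_m$ of $\bG$ are linearly independent almost
surely. Let $\bh_i$ be the component of $\bg_i$ orthogonal to the other
columns. Row $i$ of $\bG^+=(\bG\T\bG)^{-1}\bG\T$ is the unique vector in
the column space that has inner product $1$ with $\bg_i$ and $0$ with
the other columns. It therefore equals $\bh_i\T/\|\bh_i\|^2$, and its
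squared norm is $\|\bh_i\|^{-2}$.

Given the other columns, $\bh_i$ is a standard Gaussian vector in a
subspace of dimension $k=N-m+1>2$. Thus $\|\bh_i\|^2$ is chi-squared
with $k$ degrees of freedom, and integration by parts gives
\[
\E\|\bh_i\|^{-2}
=\frac{\int_0^\infty r^{k/2-2}e^{-r/2}\,dr}
      {\int_0^\infty r^{k/2-1}e^{-r/2}\,dr}
=\frac{1}{k-2} .
\]
Summing over the $m$ rows proves the lemma.\qed

\begin{thebibliography}{12}

\bibitem{HOA}
M.~Hellkvist, A.~\"Oz\c{c}elikkale, and A.~Ahl\'en, ``Estimation under
model misspecification with fake features,'' arXiv:2203.03398, 2022.

\bibitem{BF}
L.~Breiman and D.~Freedman, ``How many variables should be entered in a
regression equation?'' \emph{J. Amer. Statist. Assoc.}, vol.~78,
pp.~131--136, 1983.

\bibitem{BHX}
M.~Belkin, D.~Hsu, and J.~Xu, ``Two models of double descent for weak
features,'' \emph{SIAM J. Math. Data Sci.}, vol.~2, pp.~1167--1180,
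2020.

\bibitem{HOA2}
M.~Hellkvist, A.~\"Oz\c{c}elikkale, and A.~Ahl\'en, ``Regularization
trade-offs with fake features,'' arXiv:2212.00433, 2022.

\bibitem{Meckes}
E.~S. Meckes, \emph{The Random Matrix Theory of the Classical Compact
Groups}. Cambridge University Press, 2019.

\bibitem{CF}
R.~D. Cook and L.~Forzani, ``On the mean and variance of the generalized
inverse of a singular Wishart matrix,'' \emph{Electron. J. Statist.},
vol.~5, pp.~146--158, 2011.

\bibitem{QH}
H.~Qi and S.~M. Hughes, ``Technical report: Two observations on
probability distribution symmetries for randomly-projected data,''
arXiv:1205.5589, 2012.

\bibitem{AKS}
M.~Azizyan, A.~Krishnamurthy, and A.~Singh, ``Extreme compressive
sampling for covariance estimation,'' arXiv:1506.00898, 2015.

\bibitem{CMS}
B.~Collins, S.~Matsumoto, and N.~Saad, ``Integration of invariant
matrices and application to statistics,'' arXiv:1205.0956, 2012.

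\bibitem{Tyler}
D.~E. Tyler, ``Radial estimates and the test for sphericity,''
\emph{Biometrika}, vol.~69, pp.~429--436, 1982.

\bibitem{Taylor}
G.~I. Taylor, ``Statistical theory of turbulence,'' \emph{Proc. Roy.
Soc. London A}, vol.~151, pp.~421--444, 1935.

\bibitem{TV}
T.~Tao and V.~Vu, with an appendix by M.~Krishnapur, ``Random matrices:
Universality of ESDs and the circular law,'' \emph{Ann. Probab.},
vol.~38, pp.~2023--2065, 2010.

\end{thebibliography}

\end{document}
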